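\documentclass[a4paper, 11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{Limits to Global Stability of Data Transport Mechanisms:\\
a Sharp Bound on Window Growth in a Fluid Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loss-based congestion control algorithms differ in how the window depends on its size at the last loss and on the time since that loss. Vardoyan, Hollot and Towsley built a delayed fluid model on these two variables. They proved that TCP CUBIC is locally stable in it for every capacity and delay, and saw in simulations that the stability is not global. We ask how much better another window function can do. We keep their single bottleneck and their loss function, and allow any window function that is at least one segment and meets three regularity conditions. Writing $B$ for the bandwidth-delay product, we: (1) prove that a controller with multiplicative decrease which is globally asymptotically stable for all large $B$ needs at least $(1-o(1))B/(2\ln B)$ round trips to fill the pipe from its worst starting window; (2) construct a controller with multiplicative decrease that attains this bound and is globally asymptotically and locally exponentially stable for every $B\geq 1$; and (3) show that with additive decrease the same stability is compatible with polynomial growth of any degree. In this model, therefore, a controller can have any two of \emph{multiplicative decrease}, \emph{CUBIC-like growth} and \emph{global stability at all large capacities}, but not all three.
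\end{abstract}

\section{Introduction}
\label{intro}
TCP Reno needs a number of round trips proportional to the bandwidth-delay product $B$ to fill a path. High-speed variants were designed to shorten this time. On a path with fixed delay, CUBIC \cite{cubic} and H-TCP \cite{htcp} need on the order of $B^{1/3}$ round trips, and STCP \cite{stcp} needs on the order of $\ln B$. Like Reno, all three respond to loss by giving up a fraction of the window.

Vardoyan, Hollot and Towsley \cite{vht} introduced a fluid model that covers these algorithms with one pair of delay differential equations. The algorithm enters only through a window function $F$, whose arguments are the window at the last loss and the time since that loss. Their main theorem is that CUBIC's fixed point is locally asymptotically stable whatever the capacity and delay. Their convergence bound is algebraic, and their simulations show that distant initial conditions need not converge. Since $F$ is a free design choice, one may hope that some other shape of curve would keep CUBIC's speed and turn local stability into global stability.

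We show that this is impossible as long as the decrease is multiplicative, and we find the exact speed at which it becomes possible. The limit is a growth of about $2s\ln s$ segments in $s$ round trips. Informally, the reason is as follows. A window that crosses $B$ with slope $v$ keeps growing for one more round trip, and so loses about $v/2$ packets. In the model, each unit of loss divides the time since last loss, $s$, by $e$. About $\ln s$ losses are thus spent on returning $s$ to the start of the curve. Each further loss takes a fixed fraction off the window, so a slope above $2\ln s$ causes a collapse.

Two things must be added to make this a theorem. A single collapse does not contradict global stability, because a well-chosen $F$ might behave differently on its next attempt; we exclude this by a connectedness argument. In the other direction, avoiding collapse does not imply convergence, and we need a controller for which every initial history can be followed to the fixed point.

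Our results concern the model of \cite{vht}, with constant delay, the loss function used there, and a minimum window of one segment. Window functions must be nondecreasing between losses, must not favor large windows, and must grow at most geometrically (Definition~\ref{def:adm}). In this setting we obtain:
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item a lower bound of $(1-o(1))B/(2\ln B)$ on the worst-case fill time of every controller with multiplicative decrease that is globally stable for all large $B$ (Theorem~\ref{thm:lower}). The bound holds even if the controller is only required to keep a fixed fraction of the pipe full after a uniformly bounded transient;
\item a controller with multiplicative decrease that meets the bound, including its constant, and is globally asymptotically and locally exponentially stable for all $B\geq1$ (Theorem~\ref{thm:sharp});
\item for each $n\geq2$, a controller with additive decrease, the same stability properties, and fill time $O(B^{1/n})$ (Theorem~\ref{thm:additive}).
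\end{itemize}

Section~\ref{background} reviews earlier work, and Section~\ref{model} sets up the model and the class of controllers. We prove the lower bound in Section~\ref{lower} and analyze the two constructions in Section~\ref{upper}. Section~\ref{conclusion} discusses the scope of the results.

\section{Background}
\label{background}
The closest work is \cite{vht}, which supplies the model and shows that for Reno it reduces to the equation of Misra \emph{et al.} \cite{misra}. Its journal version \cite{vht2} also treats H-TCP. In \cite{scherrer}, Scherrer \emph{et al.} couple the same CUBIC equations to a model of BBR and derive conditions for oscillation. These papers analyze particular algorithms. Our lower bound applies to a whole class of window functions, and we know of no earlier result of that kind for this model.

Kelly \emph{et al.} introduced the primal algorithm in \cite{kelly}, and Johari and Tan \cite{johari} studied its local stability under delay. Sufficient conditions for global stability of delayed rate controllers are given by Deb and Srikant \cite{deb} and by Ying \emph{et al.} \cite{ying}. The sources in those models have one state variable and do not remember the last loss. We borrow the primal algorithm as a component: our controllers are shaped so that, over a long range of $s$, the window obeys it exactly. Decreasing the window by a fixed amount per lost packet was also advocated by Mathis \cite{mathis}.

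Trade-offs between speed and other goals are known in different models. Zarchy \emph{et al.} \cite{zarchy} derive several in a discrete-time axiomatic framework. Agarwal \emph{et al.} \cite{agarwal} prove a trade-off between loss and convergence time on shallow-buffered paths with adversarial jitter. We assume no jitter and impose no budget on losses. The restriction on speed follows from stability alone.

Two of our tools are familiar from the theory of delay equations. One is that a solution forgets its history when the feedback is constant for a full delay, which leads to finite-dimensional return maps, as in \cite{heiden}. The other is that under negative feedback an overshoot is limited to the growth during one delay, an argument that goes back to Wright \cite{wright}.

\section{The Model}
\label{model}
In this section, we restate the model of \cite{vht}, specify the window functions under consideration, and define the notions of speed and stability that we compare. We write $x^+=\max(x,0)$ and $\ln^+x=\ln\max(x,1)$.

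\subsection{The Fluid Equations}
\begin{table}[h]
\centering
\begin{tabular}{l|l}
Term & Definition\\\hline
$B=C\tau$ & per-flow capacity times delay, in segments\\
$m(t)$ & window just before the last loss ($W_{\max}$ in \cite{vht})\\
$s(t)$ & round trips since the last loss\\
$W(t)$ & congestion window\\
$\lambda(t)$ & losses per round trip, as seen by the source
\end{tabular}
\caption{Notation.}
\label{tab:defs}
\end{table}
We measure time in units of the delay $\tau$ and use the notation of Table~\ref{tab:defs}. With the loss probability $(1-C\tau/W)^+$ of \cite{vht}, the model reads
\begin{align}
\label{eq:model}
\begin{split}
\dot m&=(W-m)\lambda,\qquad \dot s=1-s\lambda,\\
W(t)&=F(m(t),s(t)),\qquad \lambda(t)=(W(t-1)-B)^+ .
\end{split}
\end{align}
The function $F$ may depend on $\tau$ in any way. It may not depend on $B$, since the source does not know the capacity.

\subsection{Window Functions}
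\begin{definition}
\label{def:adm}
Let $F:[1,\infty)\times[0,\infty)\to[1,\infty)$ be locally Lipschitz, and put
$G(m,s)=\max\{1,F(m,s)/m\}$. We call $F$ \emph{admissible} if
\begin{description}[topsep=2pt,itemsep=0pt]
\item[(A1)] $F(m,s)$ is nondecreasing and unbounded in $s$;
\item[(A2)] $G(m,s)$ is nonincreasing in $m$;
\item[(A3)] $G(m,s+1)\leq\Gamma G(m,s)$ for some constant $\Gamma\geq1$ and all $m,s$.
\end{description}
It has \emph{multiplicative decrease} if there are $\delta\in(0,1)$, $\sigma\in(0,1]$ and $m_0\geq1$ such that
\begin{description}[topsep=2pt,itemsep=0pt]
\item[(MD)] $F(m,\sigma)\leq(1-\delta)m$ for all $m\geq m_0$.
\end{description}
\end{definition}
Condition (A2) says that a larger flow does not probe further beyond its old maximum, in relative terms, than a smaller one. Condition (A3) holds if the window at most doubles in a round trip. Condition (MD) asks that some fraction of the window be given up for some fraction of a round trip. We assume neither convexity nor monotonicity of $F$ in $m$.

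The usual examples are the following, each to be replaced by $1$ wherever it is smaller:
\begin{align*}
\text{Reno: }& m/2+s, &
\text{CUBIC: }& m+bm\,(s/k(m)-1)^3,\\
\text{STCP: }& (1-b)me^{\alpha s}, &
\text{H-TCP with fixed backoff: }& (1-b)m+h(s).
\end{align*}
Here $0<b<1$, $\alpha>0$, $k(m)=\tau^{-1}(bm/c)^{1/3}$ with $c>0$, and $h$ is an increasing function that vanishes at $0$ and is a cubic polynomial for large $s$. Each is admissible and has multiplicative decrease. For CUBIC, for instance, $G=1+b((s/k(m)-1)^+)^3$ with $k$ increasing, and (MD) holds with $\delta=b/2$ and $\sigma=1$ once $m\geq2$ and $k(m)\geq5$.

We measure speed by the \emph{fill times}
\begin{align*}
T(m,B)=\min\{s\geq0:F(m,s)\geq B\},\qquad T(B)=\sup_{1\leq m\leq B}T(m,B).
\end{align*}

\subsection{Solutions and Their Stability}
An initial history is any continuous map $[-1,0]\to[1,\infty)\times[0,\infty)$. On each unit interval, $\lambda$ is known from the previous one, so (\ref{eq:model}) is an ordinary differential equation there. Since $1\leq F(m,s)\leq G(1,s)m$, it has a unique solution for all $t\geq0$, with $m\geq1$ and $s\geq0$. The solution depends continuously on the history, uniformly on bounded time intervals. We often use the bound $\dot s\leq1$.

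We call $F$ \emph{globally stable at $B$} if (\ref{eq:model}) has a fixed point that is Lyapunov stable and attracts every solution. The lower bound needs much less. Let $\mathbf{x}^\mu$ be the solution with constant history $(m,s)=(\mu,0)$.
\begin{definition}
Let $0<\epsilon<1$. We call $F$ \emph{$\epsilon$-safe at $B$} if there is a time $t_*$, which may depend on $B$, such that every solution $\mathbf{x}^\mu$ with $1\leq\mu\leq B$ satisfies $W(t)\geq\epsilon B$ for all $t\geq t_*$.
\end{definition}
Global stability implies $\epsilon$-safety for every $\epsilon$. Indeed, a fixed point has $s\lambda=1$, hence $W>B$. By Lyapunov stability it has an open neighborhood of histories from which $W>B$ forever. Each $\mathbf{x}^\mu$ enters this neighborhood, and continuous dependence and compactness of $[1,B]$ bound the entry time.

\section{Analysis of Multiplicative Decrease}
\label{lower}
In this section, we prove the lower bound. First, we collect three estimates that hold along all solutions. Next, we show that a safe controller cannot collapse even once from certain initial states. We then bound the overshoot that is possible without a collapse, and integrate this bound along the window curve.

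\begin{theorem}
\label{thm:lower}
Let $F$ be admissible and have multiplicative decrease. Suppose that, for some $\epsilon\in(0,1)$, $F$ is $\epsilon$-safe at all sufficiently large $B$. (This holds if $F$ is globally stable at all such $B$.) Then there is a constant $A$ such that
\begin{align}
\label{eq:lower}
T(m,B)\geq\frac{B-Am}{2\ln B+A\ln(B/m)+A\ln\ln B}\qquad\text{whenever }A\leq m\leq B/A.
\end{align}
In particular, $T(B)\geq B/(2\ln B+O(\ln\ln B))$ as $B\to\infty$.
\end{theorem}

Throughout the section, $F$ is admissible and satisfies (MD). We abbreviate $G(m(t),s(t))$ to $G(t)$ and set
\begin{align*}
R=\Gamma e^{\Gamma/\sigma},\qquad A_0=2\max\{Rm_0,\ 1/\epsilon,\ G(1,0)\}.
\end{align*}

\subsection{Preliminary Estimates}
\begin{claim}
\label{cl:basic}
Along any solution, for $0\leq t_1\leq t_2$:
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $G(t_2)\leq\Gamma^{\lceil t_2-t_1\rceil}G(t_1)$;
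\item $\int_{t_1}^{t_2}\lambda\ind{s>r}\,dt\leq\ln^+(s(t_1)/r)+(t_2-t_1)/r$ for every $r>0$;
\item if $M\geq m_0$ and $W(t_1)\leq m(t_1)\leq M$, then $m\leq RM$ and $W\leq RM$ on $[t_1,t_1+1]$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Let $u$ be the first point at which $m$ attains its minimum over $[t_1,t_2]$. If $u>t_1$, then $\dot m<0$, and so $W<m$, at times arbitrarily close to $u$. In that case $G(u)=1$. In either case $G(u)\leq G(t_1)$. Since $m(t_2)\geq m(u)$ and $s(t_2)\leq s(u)+t_2-t_1$, the bound follows from (A1)--(A3).

(b) Integrate the identity $\frac{d}{dt}\ln\max(s,r)=(1/s-\lambda)\ind{s>r}$, which holds almost everywhere.

(c) By (a), $G\leq\Gamma$ on $[t_1,t_1+1]$. Let $r=\max(s(t_1),\sigma)$. If $m\geq M$ and $s\leq r$, then $G(m,s)=1$. This follows from $G(t_1)=1$ and monotonicity when $r=s(t_1)$, and from (MD) when $r=\sigma$. Hence $\frac{d}{dt}\ln\max(m,M)\leq\Gamma\lambda\ind{s>r}$ almost everywhere on the interval. By (b), $m\leq Me^{\Gamma/\sigma}$, and so $W\leq\Gamma m\leq RM$.
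\end{proof}

\subsection{Absence of Collapse}
Call a time $t\geq0$ \emph{quiet} if $W<B$ on $[t-1,t]$. Then $\lambda=0$ on $[t,t+1]$, so the future of the solution depends only on the point $(m(t),s(t))$.

\begin{claim}
\label{cl:nocollapse}
Let $M\geq A_0$ and $B\geq A_0M$, and let $F$ be $\epsilon$-safe at $B$. Then the solution $\mathbf{x}^M$ satisfies $m(t)>M/(2R)$ for all $t\geq0$.
\end{claim}
\begin{proof}
By the choice of $A_0$ we have $RM<B$, $M<\epsilon B$, $M/(2R)\geq m_0$, and $F(\mu,0)<B$ for all $\mu\leq M$. Let
\begin{align*}
\mathcal{U}=\{\mu\in[1,M]:\ \mathbf{x}^\mu\text{ has a quiet time }q\text{ with }m(q)<\mu\}.
\end{align*}
This set is open in $[1,M]$ by continuous dependence, and $1\notin\mathcal{U}$. To see that it is closed, we show that $\mu\in\mathcal{U}$ if and only if there are times $0\leq u\leq t\leq t_*$ at which $\mathbf{x}^\mu$ satisfies
\begin{align}
\label{eq:closed}
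W(u)\geq B,\qquad W(t)\leq m(t)\leq\mu,\qquad m(t+1)\leq\mu .
\end{align}

Let $\mu\in\mathcal{U}$, with quiet time $q$. Since $m(0)=\mu>m(q)$, there are times in $[0,q]$ at which $m<\mu$ and $\dot m<0$. Let $t$ be their supremum. At each such time $W<m$ and $\lambda>0$. Hence $W(t)\leq m(t)\leq\mu$, and $W(u)>B$ for some $u\in[0,t]$. Also $t<t_*$, because $W(t)<\epsilon B$. On $(t,q]$ the function $m$ cannot decrease while it is below $\mu$, so $m\leq m(q)$ on $[t,q]$. Moreover, $m$ is constant on $[q,q+1]$. Thus $m(t+1)\leq m(q)<\mu$, and (\ref{eq:closed}) holds.

Conversely, assume (\ref{eq:closed}). By Claim~\ref{cl:basic}(c), $t+1$ is quiet, so it suffices to exclude $m(t+1)=\mu$. Suppose equality holds, and let $r=s(t+1)$. Then $F(\mu,r)<B$. By (A1), the solution begins with $m(t')=\mu$ and $s(t')=t'$ for $0\leq t'\leq r$, and $W<B$ on $[-1,r]$. Therefore $r<u\leq t$, and $r$ is a quiet time with the same state as the quiet time $t+1$. It follows that the solution is periodic on $[r,\infty)$ with period $t+1-r$. The value $W(t)<\epsilon B$ then recurs forever, which contradicts safety.

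Condition (\ref{eq:closed}) is closed in $(\mu,u,t)$, and the times range over a compact set. So $\mathcal{U}$ is closed as well as open. Since $[1,M]$ is connected and $1\notin\mathcal{U}$, the set $\mathcal{U}$ is empty.

Finally, suppose that along $\mathbf{x}^M$ the variable $m$ first equals $M/(2R)$ at time $t$. Then $W(t)\leq m(t)$, as in the proof of Claim~\ref{cl:basic}(a). By Claim~\ref{cl:basic}(c), both $m$ and $W$ are at most $M/2$ on $[t,t+1]$. This puts $M$ in $\mathcal{U}$, a contradiction.
\end{proof}

\subsection{Overshoot Analysis}
\begin{claim}
\label{cl:overshoot}
Under the hypotheses of Claim~\ref{cl:nocollapse}, let $F(M,s_0)=B$, $\rho=B/M$ and $\ell=\ln(s_0+3)$. Then
\begin{align*}
\kappa:=\int_0^1\big(F(M,s_0+u)-B\big)\,du\ \leq\ \ell+\delta^{-1}\ln(\rho^2\ell)+O(1).
\end{align*}
Here and in the proof, implied constants depend only on $\Gamma$, $\sigma$ and $\delta$.
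\end{claim}
\begin{proof}
Along $\mathbf{x}^M$ we have $\lambda=0$ up to time $s_0+1$. Shift time so that $s_0$ becomes $0$. Then
\begin{align*}
m(1)=M,\qquad s(1)=s_0+1,\qquad G(0)=\rho,\qquad \kappa=\int_1^2\lambda\,dt .
\end{align*}
By (A3), $\lambda\leq\Gamma B$ on $[1,2]$. By Claim~\ref{cl:basic}(a), $G\leq\Gamma^3\rho$ on $[0,3]$. Claim~\ref{cl:nocollapse} gives $m>M/(2R)\geq m_0$ at all times, so (MD) implies
\begin{align}
\label{eq:logm}
\frac{d}{dt}\ln m\leq G\lambda\ind{s>\sigma}-\delta\lambda .
\end{align}

The variable $m$ may rise before it falls, so we first bound its peak. Let $L=\int_1^3\lambda\,dt$. Integrating (\ref{eq:logm}) over $[1,3]$ and using Claim~\ref{cl:basic}(b), we get
\begin{align*}
-\ln(2R)\leq\Gamma^3\rho\,(\ell+O(1))-\delta L,
\end{align*}
so $L=O(\rho\ell)$. At times $t\in[1,2]$ with $m(t)\geq B$,
\begin{align*}
\dot m(t)\leq(W(t)-B)^+\lambda(t)\leq\Gamma B\,\lambda(t+1).
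\end{align*}
Hence $m\leq B+\Gamma BL=O(M\rho^2\ell)$ on $[1,2]$.

If $s>\sigma$ throughout $[1,2]$, then Claim~\ref{cl:basic}(b) gives $\kappa\leq\ell+O(1)$. Otherwise, let $t_1$ be the first time in $[1,2]$ with $s(t_1)\leq\sigma$. The same claim gives $\int_1^{t_1}\lambda\,dt\leq\ell+O(1)$. By (MD), $G(t_1)=1$, so $G\leq\Gamma$ on $[t_1,2]$. Integrating (\ref{eq:logm}) over this interval yields
\begin{align*}
\delta\int_{t_1}^2\lambda\,dt\leq\frac{\Gamma}{\sigma}+\ln\frac{m(t_1)}{m(2)}\leq\ln(\rho^2\ell)+O(1).
\end{align*}
Adding the two parts proves the claim.
\end{proof}

\subsection{The Fill Time}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $A\geq\Gamma A_0$ so large that $F$ is $\epsilon$-safe at every bandwidth-delay product of at least $A$. Fix $M$ with $A\leq M\leq B/A$, and let
\begin{align*}
f=F(M,\cdot),\qquad s_1=T(M,A_0M),\qquad s_2=T(M,B).
\end{align*}
Since $f(0)<A_0M$, we have $f(s_1)=A_0M$ and $f(s_2)=B$. We may assume $s_2\leq B$, as (\ref{eq:lower}) is immediate otherwise.

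For each $s_0\in[s_1,s_2]$, apply Claim~\ref{cl:overshoot} to the link whose bandwidth-delay product is $f(s_0)\in[A_0M,B]$. After enlarging $A$, this gives
\begin{align*}
2\int_0^1\big(f(s_0+u)-f(s_0)\big)\,du\leq 2\ln B+A\ln(B/M)+A\ln\ln B .
\end{align*}
Now integrate over $s_0\in[s_1,s_2]$. By (A1) and (A3), the left side becomes
\begin{align*}
2\int_0^1\left(\int_{s_2}^{s_2+u}f-\int_{s_1}^{s_1+u}f\right)du\ \geq\ f(s_2)-f(s_1+1)\ \geq\ B-\Gamma A_0M .
\end{align*}
The right side is multiplied by $s_2-s_1\leq T(M,B)$. This proves (\ref{eq:lower}). The bound on $T(B)$ is the case $M=B/\ln B$.
\end{proof}

Theorem~\ref{thm:lower} shows that a faster controller fails on an unbounded set of capacities. For the standard high-speed variants, the failure occurs at every large capacity.
\begin{corollary}
\label{cor:variants}
Fix $\tau$ and $\epsilon\in(0,1)$. Let $F$ be the window function of CUBIC, STCP, or H-TCP with fixed backoff, with a minimum window of one segment. For all sufficiently large $B$, $F$ is not $\epsilon$-safe at $B$, and hence not globally stable at $B$.
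\end{corollary}
\begin{proof}
Take $M=B/A_0$. In all three cases $s_0=O(B^{1/3})$, so safety would give $\kappa=O(\ln B)$ by Claim~\ref{cl:overshoot}. However, $\kappa$ has order $B^{2/3}$ for CUBIC and H-TCP, and order $B$ for STCP.
\end{proof}

\section{Analysis of Two Globally Stable Controllers}
\label{upper}
In this section, we show that Theorem~\ref{thm:lower} is sharp and that it fails without (MD). The two constructions share most of their analysis. We find the fixed point and pass to a variable that obeys a scalar equation over a long range of $s$. We then show that a solution which does not converge must cross that range downwards, and that it is captured if it enters with a bounded loss rate. Only the bound on this loss rate is proved separately for the two controllers.

\subsection{The Window Functions}
Fix $K\geq4$, $S\geq100K$ and $b\in[0,1)$, and let $a=1/(4K)$. Define
\begin{align}
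\label{eq:F}
\begin{split}
F(m,s)&=\max\{1,\ m-bm\chi(s)+\phi(s)\},\\
\chi(s)&=\big((1-4s/K)^+\big)^3,\qquad \phi(s)=a(s-K)+\psi(s),
\end{split}
\end{align}
where $\psi$ is one of the convex, continuously differentiable functions
\begin{align*}
\psi_{\log}(s)=2\int_0^s\ln^+(r/S)\,dr,\qquad \psi_n(s)=S\big((s/S-1)^+\big)^n\quad(n=2,3,\dots).
\end{align*}
The window recovers along a concave cubic, as in CUBIC. It then follows a gentle straight line for $K/4\leq s\leq S$, a range we call the \emph{linear zone}, and accelerates after that.

\begin{theorem}
\label{thm:sharp}
Let $K\geq4$, $0<b<1$, $\psi=\psi_{\log}$ and $S\geq e^{54}K$. Then $F$ in (\ref{eq:F}) is admissible and has multiplicative decrease. It is globally stable at every $B\geq1$, and its fixed point $(B+1/K,\,K)$ is locally exponentially stable. Moreover,
\begin{align*}
T(B)=\frac{B}{2\ln B+O(\ln\ln B)}\qquad\text{as }B\to\infty .
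\end{align*}
\end{theorem}

\begin{theorem}
\label{thm:additive}
Let $K\geq4$, $b=0$ and $\psi=\psi_n$, and let $S$ be sufficiently large in terms of $n$ and $K$. Then $F$ in (\ref{eq:F}) is admissible. It is globally stable at every $B\geq1$, its fixed point $(B+1/K,\,K)$ is locally exponentially stable, and $T(B)=O(B^{1/n})$.
\end{theorem}

In the second theorem $F(m,0)=\max(1,m-1/4)$, so the decrease is additive.

We first check the statements that do not involve the dynamics. Condition (A1) is clear. We have $G=1+\phi^+(s)/m$, which gives (A2). It also gives (A3), because $\phi^+(s+1)=O(1+\phi^+(s))$. If $b>0$, then (MD) holds with $\sigma=1/2$, $\delta=b/8$ and $m_0=2$. Since $F\geq\phi$ for $s\geq K$, we have $T(B)\leq\phi^{-1}(B)$. This is $O(B^{1/n})$ for $\psi_n$. For $\psi_{\log}$ we have $\phi(s)=2s\ln s+O(s)$, which gives the upper bound on $T(B)$ in Theorem~\ref{thm:sharp}. The lower bound will follow from Theorem~\ref{thm:lower} once global stability is proved. From now on, $B\geq1$.

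\subsection{Fixed Point Analysis}
At a fixed point $s\lambda=1$, so $m=W>B\geq1$. The maximum in (\ref{eq:F}) is then attained by its second term, and $\phi(s)=bm\chi(s)$. This holds only at $s=K$. The unique fixed point is therefore $\hat s=K$, $\hat m=B+1/K$.

\subsection{Change of Variables}
Let
\begin{align*}
y=m-bm\chi(s)+\phi(s)-B,\qquad v(s)=\phi'(s),\qquad D(s)=sv(s)-\phi(s),\qquad \theta=2/K .
\end{align*}
Since $B\geq1$, we have $\lambda(t)=y(t-1)^+$. The function $v$ is positive and nondecreasing. Convexity and $\phi(K)=0$ give $D\geq Kv>0$; in particular, $\phi(s)/s$ is increasing. On $[0,S]$ we have $v=a$ and $D=1/4$.

Suppose that $s\geq K/4$ or $b=0$. Then $\dot y=(W-m)\lambda+v\,(1-s\lambda)$, where $W-m=\max(1-m,\phi)$ lies between $\phi$ and $\phi^+\leq sv$. Hence
\begin{align}
\label{eq:y}
v-D\lambda\ \leq\ \dot y\ \leq\ v,\qquad\text{with equality on the left if }y\geq0\text{ or }s\geq K .
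\end{align}
We also use $\Phi(s)=\int_0^s\phi^+(r)\,dr/r$. It vanishes on $[0,K]$, and $\Phi\leq\phi$ on $[K,\infty)$ because $\phi(r)/r\leq v(r)$. Direct differentiation gives
\begin{align}
\label{eq:E}
\frac{d}{dt}\big(m+\Phi(s)\big)=\frac{\phi(s)}{s}\qquad\text{while }s\geq K .
\end{align}

\subsection{Stability Analysis}
Let $z=y-1/K$. Near the fixed point, $z=(m-\hat m)+a(s-K)$, and the system is
\begin{align}
\label{eq:local}
\dot z(t)=-\tfrac14z(t-1),\qquad \dot s(t)=-\frac{s(t)-K}{K}-s(t)z(t-1).
\end{align}
Its linearization has characteristic equation $(\zeta+e^{-\zeta}/4)(\zeta+1/K)=0$. We use two classical facts \cite{hale}. All roots of $\zeta+\gamma e^{-\zeta}=0$ have negative real part when $0<\gamma<\pi/2$. A fixed point of a smooth retarded equation is locally exponentially stable when all its characteristic roots have negative real part. Local exponential stability follows, at a rate that does not depend on $B$. It remains to prove that every solution converges to the fixed point.

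\begin{claim}
\label{cl:recur}
Every solution has arbitrarily late times with $s\leq2K$, and arbitrarily late times with $s\geq K/2$.
\end{claim}
\begin{proof}
Suppose $s>2K$ for all large $t$. By (\ref{eq:E}), $m+\Phi(s)$ grows at rate at least $a/2$. Then $W\geq m+\Phi(s)\to\infty$, so $\lambda\to\infty$ and $\dot s\to-\infty$, which is impossible.

Suppose $s<K/2$ for all large $t$. Then $\int^\infty\lambda\,dt=\infty$, because $\dot s\geq1-K\lambda/2$. Also $\dot m\leq\max(1-m,-1/8)\lambda$, so $m\to1$. Since $W\leq m$ and $B\geq1$, we get $\lambda\to0$ and $\dot s\to1$, which is again impossible.
\end{proof}

\begin{claim}
\label{cl:burst}
Suppose (\ref{eq:y}) holds on $[u,t]$, $y(u)=\theta$, and $y\geq\theta$ on $[u,t]$. Then
\begin{align*}
y(t)+\frac12\int_u^tD\lambda\ \leq\ \theta+v(s(u)+1).
\end{align*}
\end{claim}
\begin{proof}
On this interval $\dot y+\frac12D\lambda=v-\frac12D\lambda$. Up to time $u+1$, the right side is at most $v(s(u)+1)$. After that $\lambda\geq2/K$, so it is at most $v-D/K\leq0$.
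\end{proof}

\begin{claim}
\label{cl:zone}
Suppose $s$ is in the linear zone on an interval $I$ with left endpoint $t_1$, and $y\leq Y$ on $[t_1-1,t_1]$, where $Y\geq1$. Let $\Delta=4+4\ln(Y/a)$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item On $[t_1-1,t_1]\cup I$ we have $z(t)\leq\max\{a,\ Ye^{-(t-t_1-2)^+/4}\}$.
\item If $u\in I$, $u\geq t_1+\Delta$ and $y(u)\geq\frac1{2K}$, then $\frac1{2K}\leq y\leq\frac5{4K}$ on $I\cap[u,\infty)$.
\item If $I$ is unbounded, then the solution converges to the fixed point.
\end{enumerate}
\end{claim}
\begin{proof}
(a) On $I$ we have $\dot z\leq a$, and $\dot z(t)=-z(t-1)/4$ whenever $y(t)$ and $y(t-1)$ are nonnegative. Let $t\in I$ with $z(t)>0$. If $z$ has a last zero in $[t_1,t]$, then it rises by at most $a$ in the next unit of time and is nonincreasing from then until $t$. So $z(t)\leq a$. Otherwise $z>0$ on $[t_1,t]$. Within that interval, $z\leq Y-1/K+a\leq Y$ up to time $t_1+1$, and $z$ is nonincreasing afterwards. Hence $\dot z\leq-z/4$ from time $t_1+2$ on, and the bound follows.

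(b) By (a), $y\leq\frac5{4K}$ on $I\cap[u-2,\infty)$. By (\ref{eq:y}), $\dot y\geq a-\lambda/4\geq-\frac1{16K}$ on $I\cap[u-1,\infty)$. If $\dot y(t)<0$ at some $t\geq u$ in $I$, then $y(t-1)=\lambda(t)>1/K$, and so $y(t)>\frac{15}{16K}$. Thus $y$ cannot fall below $\frac1{2K}$.

(c) If $y<\frac1{2K}$ for all large $t$, then eventually $\dot y\geq a/2$, which is absurd. So (b) applies, $y$ is eventually positive, and (\ref{eq:local}) holds for all large $t$. Its first equation is linear and gives $z\to0$. Since $s$ is bounded, the second gives $s\to K$. Hence $m\to\hat m$.
\end{proof}

Call $[t_1,t_2]$ a \emph{descent} if $s(t_1)=S/32$, $s(t_2)=2K$, and $2K\leq s\leq S/32$ in between.

\begin{claim}
\label{cl:trap}
Let $Y\geq1$, and suppose that
\begin{align}
\label{eq:S}
\ln\frac{S}{64K}\ \geq\ 7Y+\frac5{4K}\big(5+4\ln(4KY)\big).
\end{align}
If a solution has a descent $[t_1,t_2]$ with $y\leq Y$ on $[t_1-1,t_1]$, then it converges to the fixed point.
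\end{claim}
\begin{proof}
Let $I$ be the maximal interval starting at $t_1$ on which $s$ is in the linear zone. Since $\frac{d}{dt}\ln s\geq-\lambda$, Claim~\ref{cl:zone}(a) gives
\begin{align*}
\ln\frac{S}{64K}\leq\int_{t_1}^{t_2}\lambda\,dt\leq\frac5{4K}(t_2-t_1)+7Y .
\end{align*}
By (\ref{eq:S}), $t_2-1\geq t_1+\Delta$. Since $\dot s(t_2)\leq0$, we have $y(t_2-1)\geq\frac1{2K}$. By Claim~\ref{cl:zone}(b), $\frac1{2K}\leq\lambda\leq\frac5{4K}$ on $I\cap[t_2,\infty)$. This keeps $s$ in $[4K/5,2K]$, which lies in the interior of the linear zone. So $I$ is unbounded, and Claim~\ref{cl:zone}(c) applies.
\end{proof}

\begin{claim}
\label{cl:entry}
If a solution does not converge to the fixed point, then there are arbitrarily late times $t_0$, $t_1\geq t_0+1$ and $t_2$ such that $[t_1,t_2]$ is a descent and
\begin{align*}
s(t_0)\leq4K,\qquad y(t_0)\leq\theta,\qquad s\geq K/4\ \text{ on }[t_0,t_2].
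\end{align*}
\end{claim}
\begin{proof}
By Claim~\ref{cl:zone}(c), $s$ is outside the linear zone at arbitrarily late times. By Claim~\ref{cl:recur}, it therefore makes arbitrarily late passages either from below $K/4$ up to $K/2$, or from $2K$ up to $4K$. Let $u$ be the time at which such a passage first reaches its upper level, and let $t_0=u-1$. The passage takes at least one unit of time, so
\begin{align*}
K/4\leq s(u)-1\leq s\leq s(u)\leq4K\qquad\text{on }[t_0,u].
\end{align*}
From $\dot s(u)\geq0$ we get $y(t_0)\leq\lambda(u)\leq\theta$.

For as long as $s$ remains in $[K/4,S-1]$ after $t_0$, Claim~\ref{cl:burst} gives $y\leq\theta+a=\frac9{4K}$. From time $u$ on, this keeps $s\geq4K/9$. Hence $s$ leaves $[K/4,S-1]$ through the upper end. Let $t_2$ be the first subsequent time with $s=2K$, which exists by Claim~\ref{cl:recur}. Let $t_1$ be the last time before $t_2$ with $s=S/32$.
\end{proof}

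To prove either theorem, it now suffices to bound $y$ just before one of these descents by a constant that does not depend on $S$ or $B$.

\subsubsection*{Convergence with Multiplicative Decrease}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Here $v(s)=a+2\ln^+(s/S)$ and $D(s)=\frac14+2(s-S)^+$. Put $V(r)=3\sqrt{r/S}$. Since $\frac9{16}+2\ln(2x)\leq3\sqrt x$ for $x\geq1$, we have
\begin{align}
\label{eq:V}
\theta+v(2r)\leq V(r)\leq r/6\qquad\text{for }r\geq S .
\end{align}
Let $\bar s=\max(s,2S)$. When $s\geq2S$ we have $D\geq s$, and so $\dot s\geq-D\lambda$. Consequently,
\begin{align}
\label{eq:drop}
\bar s(u)-\bar s(t)\leq\int_u^tD\lambda\qquad\text{for }u\leq t .
\end{align}
Suppose a solution does not converge. Take $t_0,t_1,t_2$ from Claim~\ref{cl:entry}, and let $J=[t_0,t_2]$. Then (\ref{eq:y}) holds on $J$.

\emph{Step 1: $y(t)\leq V(\bar s(t))$ for all $t\in J$.}
We may assume $y(t)>\theta$. Let $u\geq t_0$ be the last earlier time with $y(u)=\theta$, and let $r=\bar s(u)$. Claim~\ref{cl:burst} and (\ref{eq:V}) give
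\begin{align*}
y(t)\leq\theta+v(r+1),\qquad \int_u^tD\lambda\leq2v(r+1)\leq r/3 .
\end{align*}
By (\ref{eq:drop}), $\bar s(t)\geq2r/3$, so $r+1\leq2\bar s(t)$. Now apply (\ref{eq:V}) to $\bar s(t)$.

\emph{Step 2: if $u\in J$, $y(u)>0$ and $s(u)\geq4S$, then $s>S/32$ on $[u,u+1]$.}
Since $\dot s\leq1$ and $s(t_0)\leq4K$, the interval $[u-2,u]$ lies in $J$, and $s\geq3S$ on it. Let $r=s(u-2)$ and $V=V(r)$. On this interval $\dot y=v-D\lambda$ and $v\leq v(2r)\leq V$. By Step 1,
\begin{align*}
\int_{u-2}^uD\lambda\ \leq\ y(u-2)-y(u)+2V\ \leq\ 3V\ \leq\ r/2 .
\end{align*}
By (\ref{eq:drop}), $D\geq s\geq r/2$ on $[u-2,u]$. Hence
\begin{align*}
\int_{u-2}^{u-1}y^+=\int_{u-1}^u\lambda\ \leq\ 6V/r .
\end{align*}
So $y\leq6V^2/r=54/S\leq1$ at some point of $[u-1-1/V,\,u-1]$. Since $\dot y\leq V$, it follows that $y(u-1)\leq2$. The losses that have occurred by time $u$ but have not yet reached the source therefore amount to
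\begin{align*}
\int_u^{u+1}\lambda=\int_{u-1}^uy^+\ \leq\ 2+\tfrac12v(2r)=2+\frac a2+\ln\frac{2r}{S}.
\end{align*}
Using $\frac{d}{dt}\ln s\geq-\lambda$ and $a\leq1/16$, we obtain for $t\in[u,u+1]$
\begin{align*}
s(t)\ \geq\ \frac r2\cdot\frac{S}{2r}\,e^{-2-a/2}\ >\ \frac S{32}.
\end{align*}
The cancellation of $r$ here is where the coefficient $2$ in $\psi_{\log}$ is used.

\emph{Step 3.} Let $u\in[t_1-1,t_1]$ with $y(u)>0$. Since $s(t_1)=S/32$, Step 2 shows that $s(u)<4S$. Step 1 then gives $y(u)\leq V(4S)=6$. For $Y=6$ and $K\geq4$, the right side of (\ref{eq:S}) is less than $49.3$, while the left side is at least $54-\ln64>49.8$. By Claim~\ref{cl:trap} the solution converges, a contradiction.
\end{proof}

\subsubsection*{Convergence with Additive Decrease}
With polynomial growth, a burst of losses can carry $s$ through the whole linear zone. We show that when $b=0$, a large burst raises $m$ by more than it lowers it, so that large bursts cannot persist.

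\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Since $b=0$, (\ref{eq:y}) holds at all times, and $y=\phi(s)-d$, where $d=B-m$. For $s\geq2S$ we have $v(s)\geq1$ and
\begin{align}
\label{eq:poly}
2^{-n}S(s/S)^n\leq\phi(s)\leq2S(s/S)^n .
\end{align}
With $\eta=3^{-n-1}/2$, it follows that
\begin{align}
\label{eq:eta}
\Phi(s)\geq\tfrac13\phi(2s/3)\geq\eta\,\phi(s)\qquad\text{for }s\geq3S .
\end{align}
Suppose a solution does not converge. Let $s^*=\limsup s$ and $X=\limsup d\leq B$. We first show that $s^*\leq5S$. Assume the contrary.

By Claim~\ref{cl:recur}, for each $r\in(2K,s^*)$ there are arbitrarily late times $t$ with $s(t)=r$ and $\dot s(t)\geq0$. At such times $y(t-1)\leq1/r<1$ and $s(t-1)\geq r-1$, so $\phi(r-1)\leq1+d(t-1)$. Thus $s^*$ is finite, and
\begin{align}
\label{eq:X}
X\ \geq\ \phi(s^*-1)-1\ \geq\ \phi(4s^*/5)\ \geq\ \phi(4S).
\end{align}
By Claim~\ref{cl:entry}, $y\leq\theta$ at arbitrarily late times. Claim~\ref{cl:burst} then shows that eventually
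\begin{align*}
\lambda\ \leq\ \theta+v(s^*+2)\ \leq\ \Lambda:=1+n(s^*/S)^{n-1}.
\end{align*}
By (\ref{eq:poly}) and (\ref{eq:X}), $\Lambda/X\leq c_n/S$ for a constant $c_n$ that depends only on $n$. For $S$ large in terms of $n$, we therefore have $1+\Lambda/4\leq\eta X/2$.

Consider a late time $t$ with $\dot m(t)<0$, and let $r=s(t-1)$. Then $s(t)<K$. Also $\lambda(t)>0$, which means $d(t-1)<\phi(r)$. Since $\phi\geq\phi^+-1/4$, we have $\frac{d}{dt}(m+\Phi(s))\geq-\lambda/4$ at all times. Integrating over $[t-1,t]$ gives
\begin{align*}
d(t)\ \leq\ d(t-1)-\Phi(r)+\Lambda/4 .
\end{align*}
If $r\leq3S$, then $d(t-1)<\phi(3S)\leq\frac34\phi(4S)\leq(1-\eta)X$. If $r>3S$, then (\ref{eq:eta}) gives $d(t-1)-\Phi(r)\leq(1-\eta)d(t-1)\leq(1-\eta)X+1$. In both cases $d(t)\leq(1-\eta/2)X$.

So at late times $d$ cannot increase while it exceeds $(1-\eta/2)X$. Since $\limsup d=X>0$, the function $d$ eventually stays above this level and is nonincreasing. Hence $m$ converges. On the other hand, $s$ passes from $5S$ down to $2K$ infinitely often, and by (\ref{eq:E}) each passage raises $m$ by at least $\Phi(5S)-\Phi(2K)>0$. This contradiction proves $s^*\leq5S$.

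Claims~\ref{cl:entry} and~\ref{cl:burst} now give $y\leq\theta+v(5S+2)\leq Y:=1+n5^{n-1}$ for all large $t$. Take $S$ large enough that (\ref{eq:S}) also holds for this $Y$. Claim~\ref{cl:trap}, applied to a late descent, shows that the solution converges, contrary to assumption.
\end{proof}

\subsection*{Summary}
For system (\ref{eq:model}) with admissible window functions, we have shown:
\begin{description}[topsep=2pt,itemsep=0pt]
\item[(a)] Multiplicative decrease and global stability at all large $B$ force $\liminf T(B)\ln B/B\geq1/2$.
\item[(b)] The value $1/2$ is attained by a controller with multiplicative decrease that is globally stable at all $B\geq1$.
\item[(c)] With additive decrease, global stability at all $B\geq1$ is compatible with $T(B)=O(B^{1/n})$ for each $n$.
\item[(d)] In (b) and (c), every solution eventually converges exponentially, at a rate per round trip that does not depend on $B$.
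\end{description}

\section{Conclusion}
\label{conclusion}
The local stability theorem of \cite{vht} can be strengthened to global stability with exponential convergence, for all $C\tau\geq1$, by changing the window function. Among admissible functions with multiplicative decrease, the price is almost all of CUBIC's speed: the best possible fill time is shorter than Reno's only by a factor of $(2+o(1))\ln B$. With additive decrease, polynomial growth of any degree can be kept.

These are statements about the fluid model. It has one bottleneck, a constant delay and no queue, and it lets every lost packet trigger a decrease, whereas deployed TCP stacks normally decrease at most once per round trip. The controller of Theorem~\ref{thm:sharp} is an extremal example. We did not optimize $S$, and with the stated value its fast phase would never be reached on a real path. It remains open how the limit changes under other loss functions, or in a model that caps the number of decreases per round trip.

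\end{document}
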